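# LAWS DETERMINE THEIR OWN VOCABULARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symbolic regression can fit new functions along with the formulas that use them. Such a function is a discovery only if it belongs to the laws, and not to the way one search happened to write them. We prove a unique factorization theorem that settles this for exact analytic descriptions with operators of one argument. A description combines library functions with calls to arbitrary analytic operators, nested to any depth. The library contains the elementary functions and the iterated integrals of algebraic forms. We show that the description with the fewest calls is locally unique: its operators, their arguments and the surrounding formulas are determined up to invertible changes of variable from the library. Every other exact description contains its vocabulary. We assume no genericity, no parametric family and no bound on the size of a rival. A description is shortest exactly when it passes two tests, and whenever a test fails a call can be removed, so greedy simplification reaches the optimum. The optimal number of calls is a submodular function of the set of laws. For solutions of linear differential equations with rational coefficients, we determine exactly which lie outside the library. These include Bessel's $J_0$ and Dawson's integral. The theorem fails for continuous operators, and for a library of elementary functions alone.

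## 1 INTRODUCTION

> *"Mathematics is the art of giving the same name to different things."* Poincaré (1908), *Science et méthode*

Symbolic regression (SR) describes data by formulas over a library of functions. Anonymous (2027) added to the library a learnable operator, fitted during the search. Given data from $J_0(x_1)+x_2$, $J_0(x_1+x_2)$ and $x_1J_0(x_2)$, their operator became Bessel's $J_0$ in 13 of 20 spline runs. They proposed using such searches to find useful functions that nobody has named. For an unnamed function there is no known answer to compare against. A second search might describe the same laws with unrelated operators applied to unrelated quantities. In this paper, we show that exact analytic descriptions with the fewest calls cannot disagree in this way.

Some familiar functions do allow such disagreement. A table of logarithms gives $\log(x_1x_2)$ without being consulted at $x_1x_2$. Euler found a similar addition theorem for elliptic integrals, and Abel found one for the dilogarithm. Each identity rewrites a law so that one of its arguments disappears. A uniqueness theorem has to control every identity of this kind, including undiscovered ones with arbitrary nested functions.

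The theory of Anonymous (2027) leaves this difficulty in a hypothesis. It identifies the operator for almost every parameter of a finite-dimensional family, provided that a tangent condition holds at every match with a shorter rival, or with an equally short rival that has an inequivalent operator. The condition must be verified for each family of laws, and a particular function such as $J_0$ may lie in the exceptional set.

How many such identities can there be? We show that one class of functions accounts for all of them: the class generated by iterated integrals of algebraic differential forms. Once that class is in the library, any set of laws that has a description has, locally, exactly one shortest description up to changes of variable (Section 3). We then identify functions outside the class, including both special functions in the experiments of Anonymous (2027) (Section 4), and show what fails under weaker assumptions (Section 5).

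## 2 Describing Laws with Unknown Operators

We work with holomorphic functions on a *domain*, a nonempty connected open set $U\subseteq\mathbb C^n$. Real analytic and piecewise analytic formulas are covered by extending them to a complex neighborhood of a regular point.

### 2.1 The library

A *Chen function* is an entry of a holomorphic upper triangular matrix $Y$ with unit diagonal that satisfies
$$\partial_jY=Y\alpha_j\quad\text{for every variable } j, \tag{1}$$
where the $\alpha_j$ are strictly upper triangular matrices of holomorphic algebraic functions. These entries are iterated integrals (Chen, 1977).

Fix any set $\mathcal S$ of holomorphic functions of one variable, for example operators learned earlier. The *library* is the smallest class of holomorphic germs that

- contains the polynomials, the Chen functions, and the members of $\mathcal S$ with all their derivatives, and
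- is closed under composition and under solving systems by the implicit function theorem.

By induction on this construction, it is closed under differentiation and under moving to nearby base points. The *basic library* has $\mathcal S=\emptyset$. It contains division, roots, $\exp$, $\log$, $\sin$, $\cos$, the elliptic functions and the polylogarithms.

### 2.2 Calls, directions and blocks

A *description* of laws $f=(f_1,\dots,f_m)$ on $U$ is a computation
$$u_j=a_j(x,z_1,\dots,z_{j-1}),\qquad z_j=\varphi_j(u_j)\quad(1\le j\le r),\qquad f=b(x,z).$$
Here $a_j$ and $b$ are library functions, each $u_j$ is nonconstant, and the *operators* $\varphi_j$ are arbitrary holomorphic functions. Each step $z_j=\varphi_j(u_j)$ is a *call*. A description is *shortest* if no description on any subdomain has fewer calls. Laws that have a description therefore have a shortest one on some subdomain.

Expression trees with one shared operator are a special case. Sharing a piecewise analytic operator does not change the optimum, because locally one can shift the arguments to disjoint ranges.

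Two nonconstant functions $u,v$ have the same *direction* if $\nabla u\wedge\nabla v=0$, so that locally each is a function of the other. Near a general point, every call in a direction $F$ can be rewritten as a call on the first argument $u_F$ in that direction, and moved next to that first call. This gives the *block form*
$$u_F=a_F(x,\text{outputs of earlier blocks}),\qquad z_F=\Phi_F(u_F)\in\mathbb C^{k_F},\qquad f=b(x,z).$$
It has the same number of calls and the same values $z_j$. The pairs $(u_F,\Phi_F)$ are the *vocabulary* of the description.

The *sensitivity* $A_j(x)\in\mathbb C^m$ of call $j$ is the derivative of $f$ with respect to a constant added to $z_j$, with later steps recomputed. This is the quantity that backpropagation returns.

## 3 When Is the Vocabulary Determined?

It is determined whenever the laws have a description. Appendix A gives the full statements and proofs, which we summarize here.

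**Unique vocabulary (Theorem 1).** Compare a shortest description with any exact rival, whose quantities we mark with tildes. The rival uses every direction of the shortest description at least as often. In each of these directions there are library functions $p,q$ with
$$\tilde u=p(u),\qquad \Phi(t)=q\big(t,\tilde\Phi(p(t))\big). \tag{2}$$
An exact answer therefore contains the vocabulary, whatever cost the search was minimizing. If the rival is also shortest, these changes of variable are invertible and turn one entire description into the other. Every such invertible change gives a shortest description, so the ambiguity cannot be reduced.

**Greedy simplification is optimal (Theorem 2).** A block can be wasteful in two ways. First, its operators may satisfy a library relation. In $J_0(x_1)+x_2J_1(x_1)+x_2^2J_2(x_1)$, Bessel's recurrence removes a call. Second, its sensitivities may be linearly dependent over functions of its argument. In $\varphi_1(x_1)\exp(\varphi_2(x_1)+x_2)$, only the combination $\varphi_1e^{\varphi_2}$ matters. Either defect lets us remove a call, and a description with neither is shortest. No saving ever requires a coordinated change of operators in several directions.

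**Several laws (Corollary 3).** Each law determines a finite-dimensional vector space in each direction. The cost of a set of laws is the total dimension their spaces span. The extra cost of a new law can therefore only fall as the collection grows, and laws with no direction in common gain nothing from a joint description.

## 4 Functions That No Description Can Avoid

Take the basic library. A function that satisfies no algebraic differential equation, such as $\Gamma$, lies outside it. A solution of a linear differential equation with rational coefficients lies inside it, near general points, exactly when the Galois group of its minimal equation has a nilpotent Lie algebra (Proposition 4). This places $J_0$, Dawson's integral and the error function outside.

Any formula in such functions is shortest if its calls have distinct directions and nonzero sensitivities (Corollary 5). For example,
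$$\sum_{i<j}J_0(x_i-x_j)\qquad\text{and}\qquad J_0\big(x_1+J_0(x_2+\cdots+J_0(x_n)\cdots)\big)$$
need exactly $\binom n2$ and $n$ calls, whichever analytic operators are offered. Every operator in an optimal description is $J_0$ up to an invertible change (2).

The three laws of the introduction also meet these conditions, with either $J_0$ or Dawson's integral. The shift by $0.37$ and the scaling by $1.29$ reported in the Dawson runs of Anonymous (2027) are changes of the form $p$. Counting all nodes can remove this remaining freedom. Each of the three laws needs two leaves, a binary node and a call, so twelve nodes is optimal. With twelve nodes and binary operations $+,-,\times,/$, the second law has a call in the direction of $x_1+x_2$ only if it is written $\varphi(x_1+x_2)$. The operator is then exactly the target.

## 5 Failure Modes

**A smaller library.** Abel's identity reads
$$\mathrm{Li}_2(x_1x_2)=\mathrm{Li}_2(x_1)+\mathrm{Li}_2(x_2)-\mathrm{Li}_2\Big(\tfrac{x_1(1-x_2)}{1-x_1x_2}\Big)-\mathrm{Li}_2\Big(\tfrac{x_2(1-x_1)}{1-x_1x_2}\Big)-\log\tfrac{1-x_1}{1-x_1x_2}\,\log\tfrac{1-x_2}{1-x_1x_2}.$$
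Over the elementary functions the left side is shortest, yet the right side makes no call in its direction. Any extension of the elementary library that satisfies Theorem 1 must therefore express the dilogarithm without a call.

**Continuous operators.** Kolmogorov (1957) writes every continuous function on a square using addition and fifteen calls to continuous operators. By Corollary 5, $\sum_{k=1}^{16}J_0(x_1+kx_2)$ needs sixteen analytic calls. Some regularity of the rival is necessary.

## 6 Related Work

**Learned operators.** Anonymous (2027) posed the identification problem, and we take from them the idea of comparing the first-order variations of two descriptions. Under their hypotheses they obtain a finer equivalence, an affine map of the output, with a cost that counts every node. We count calls, allow library changes of variable, and need no hypothesis on the laws beyond having a description.

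**Uniqueness of compositions.** Ritt (1922) classified the decompositions of a polynomial in one variable. Beloshapka (2018) derives the differential equations of a given scheme of superpositions. Networks have been identified for specified classes of activations (Fefferman, 1994; Vlačić & Bölcskei, 2021; Kohn et al., 2026), and shallow Kolmogorov–Arnold networks under nondegeneracy conditions (arXiv:2612.09318; arXiv:2612.38050). We know of no earlier theorem that covers all shortest descriptions, with arbitrary analytic operators and arbitrary nesting on both sides.

**Functional equations and transcendence.** Fazoli & Pereira (2026) prove that additive relations $\sum_j\varphi_j(u_j)=0$ along the foliations of a web on a projective manifold have Liouvillian terms. Our Lemma 3 treats nonlinear relations and arbitrary analytic directions. Its use of differentials follows Ax (1971), whose theorem Blázquez-Sanz et al. (2021) extend to principal connections. Its elimination step is Abel's method. Its last step is dual to the commutator argument for subgroups of a product that surject onto pairs of factors (Bridson et al., 2013). Lemma 1 is a version of results of Wilkie (2008) and Kirby (2010), and Lemma 2 uses the classical link between iterated integrals and nilpotent connections (Chen, 1977).

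## 7 Conclusion

Above the library, analytic laws that have a description determine their own vocabulary. Every exact description contains it, and removing redundant calls in any order exposes it.

The result has limits. It is local, concerns exact laws and operators of one argument, and gives no error bound for noisy data. We do not give an algorithm that decides the two tests, and we do not claim that the basic library is the smallest one that works. The theorem says nothing about relearning a function already in the library, such as the square root. Within these limits, an unnamed function found in a shortest description is a property of the laws, and any other exact search must find it again in the sense of (2).

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## REFERENCES

M. E. Alonso, T. Mora, and M. Raimondo. A computational model for algebraic power series. *J. Pure Appl. Algebra*, 77, 1992.

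Anonymous. Learning the vocabulary of mathematics from data. Under review at ICLR, 2027.

J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

V. K. Beloshapka. Decomposition of functions of finite analytical complexity. *J. Sib. Fed. Univ. Math. Phys.*, 11(6), 2018.

G. Birkhoff. Representability of Lie algebras and Lie groups by matrices. *Ann. of Math.*, 38, 1937.

D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.

M. R. Bridson, J. Howie, C. F. Miller III, and H. Short. On the finite presentation of subdirect products and the nature of residually free groups. *Amer. J. Math.*, 135, 2013.

K.-T. Chen. Iterated path integrals. *Bull. Amer. Math. Soc.*, 83, 1977.

G. Fazoli and J. V. Pereira. Abelian relations are Liouvillian. arXiv:2609.21007, 2026.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*, 10, 1994.

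Global identifiability of shallow Kolmogorov–Arnold networks. arXiv:2612.09318, 2026.

J. Kirby. Exponential algebraicity in exponential fields. *Bull. Lond. Math. Soc.*, 42, 2010.

K. Kohn, G. L. Marchetti, A. Massarenti, and M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

E. R. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.*, 90, 1968.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

H. Poincaré. *Science et méthode*. Flammarion, 1908.

J. F. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.*, 23, 1922.

Uniqueness of shallow Kolmogorov–Arnold networks: sparse nodes, few inputs, and exact reconstruction. arXiv:2612.38050, 2026.

M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

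V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.*, 376, 2021.

A. J. Wilkie. Some local definability theory for holomorphic functions. In *Model Theory with Applications to Algebra and Analysis*, vol. 1. Cambridge University Press, 2008.

## A IDENTIFICATION OF THE VOCABULARY

### A.1 Problem and statements

*Shrinking* means replacing $U$ by a subdomain. Every argument below shrinks finitely many times.

A tuple $y$ of holomorphic functions on $U$ is *free* if, for every $x_0\in U$, the only library germ $P$ at $y(x_0)$ with $P(y)=0$ near $x_0$ is $P=0$. A description in block form is *reduced* if every block passes two tests:

- **(R1)** The tuple $(u_F,z_F)$ is free.
- **(R2)** On no subdomain do the sensitivities of the block satisfy $\sum_jh_j(u_F)A_j=0$ with holomorphic $h_j$ not all zero.

Being free, reduced or shortest is preserved by shrinking.

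**Theorem 1 (Unique vocabulary).** *Let $\mathcal D$ be a shortest description of $f$ on $U$, and let $\tilde{\mathcal D}$ be any description of $f$ on $U$. Near each point of a dense open subset of $U$, their block forms satisfy the following.*

*(a) Every direction $F$ of $\mathcal D$ occurs in $\tilde{\mathcal D}$, and $k_F\le\tilde k_F$. There are library functions $p_F(t)$ and $q_F(t,s)$, with $p_F'\ne0$ and $\operatorname{rank}\partial_sq_F=k_F$, such that*
$$\tilde u_F=p_F(u_F),\qquad z_F=q_F(u_F,\tilde z_F).$$

*(b) If $\tilde{\mathcal D}$ is also shortest, the directions coincide and $k_F=\tilde k_F$. Put $\Gamma_F(x,\tilde z)=q_F\big(p_F^{-1}(\tilde a_F(x,\tilde z)),\tilde z_F\big)$. Then, as identities in independent variables $(x,\tilde z)$,*
$$\tilde a_F=p_F\big(a_F(x,\Gamma)\big),\qquad \tilde b=b(x,\Gamma).$$

*(c) Conversely, any library functions $p_F,q_F$ with $p_F$ and $q_F(t,\cdot)$ invertible turn $\mathcal D$ into another shortest description.*

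**Theorem 2 (Reduced means shortest).** *A description in block form is shortest if and only if it is reduced. If a block fails (R1) or (R2), then after shrinking one of its calls can be removed without changing any operator outside that block.*

Repeated removal, returning to block form each time, therefore ends at a shortest description.

### A.2 Library relations as differential forms

Let $M$ be the field of meromorphic functions on $U$, and let $\Omega=\Omega_{M/\mathbb C}$ be its space of Kähler differentials. The symbol $d$ always denotes the algebraic exterior derivative. Thus $dy_1,\dots,dy_l$ are independent over $M$ exactly when the $y_i$ are algebraically independent over $\mathbb C$. Extending a field preserves linear independence of its differentials, and in particular so does shrinking.

A *vector field* is a derivation $\xi=\sum\xi_i\partial_i$ with $\xi_i\in M$. Write $\iota_\xi$ for contraction, and set
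$$W=\{\omega\in\Omega:\iota_\xi\omega=0\text{ for all }\xi\},\qquad \Delta y=dy-\sum_i(\partial_iy)\,dx_i\in W.$$
For a library function $g$ evaluated at a holomorphic tuple $y$, put
$$\omega_{g,y}=d(g(y))-\sum_i(\partial_ig)(y)\,dy_i\in W.$$
Let $\Lambda$ be the $M$-span of all these forms. It can grow under shrinking. Then $\Delta$ obeys the chain rule for library functions modulo $\Lambda$.

To a call we attach the form $\omega_j=dz_j-\varphi_j'(u_j)\,du_j$, so that $\Delta z_j=\omega_j+\varphi_j'(u_j)\Delta u_j$. Since $\Delta x_i=0$, induction along the description gives, componentwise,
$$\Delta f\equiv\sum_jA_j\omega_j\pmod\Lambda. \tag{3}$$
The left side depends only on the laws.

**Lemma 1 (Free tuples).**

*(i) If $t$ is a free subtuple of $y$, then after shrinking it extends to a free subtuple of which $y$ is a library function.*

*(ii) A tuple $t$ is free if and only if the $dt_i$ are independent modulo $\Lambda$ on every subdomain.*

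*(iii) If $dw\in\sum_iM\,dy_i+\Lambda$, then after shrinking $w$ is a library function of $y$.*

*Proof.* (i) Suppose $y=(t,w)$ is not free, so that $P(t,w)=0$ locally for a nonzero library germ $P$. If all derivatives of $P$ in the second group of variables vanished along $y$, then $P(t(x),c)=0$ for all nearby $x$ and constants $c$. Freeness of $t$ would give $P=0$. Hence some derivative $\hat P$, possibly $P$ itself, vanishes along $y$ while some $\partial_{w_i}\hat P$ does not. After shrinking, the implicit function theorem expresses $w_i$ as a library function of the other entries. Delete $w_i$ and repeat.

(ii) If $t$ is not free, (i) applied to the empty subtuple expresses one entry as a library function of the others on a subdomain. This gives a dependence modulo $\Lambda$.

Conversely, let $t$ be free and suppose $\sum c_i\,dt_i=\sum_lb_l\,\omega_{g_l,y_l}$. Let $y$ list $t$, all the $y_l$ and all the $g_l(y_l)$. By (i), $y=h(\hat t)$ for a library map $h$ and a free $\hat t\supseteq t$. Any library relation $P(y)=0$ gives $P\circ h=0$ identically. Applied to polynomials, this shows that $y\mapsto(\partial h/\partial t_i)(\hat t)$ defines a derivation $\mathbb C(y)\to M$. Applied to the relations that define the entries $g_l(y_l)$, it shows that this derivation annihilates each $\omega_{g_l,y_l}$. It sends $t_j$ to $\delta_{ij}$, so $c_i=0$.

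(iii) By (i) we may assume that $y$ is free. By (ii), $(y,w)$ is not free on any subdomain. Apply (i) again. □

Since $\Lambda\subseteq W$ and $du_F\notin W$, part (ii) shows that (R1) holds exactly when the forms $\omega_j$ of the block are independent modulo $\Lambda$ on every subdomain.

### A.3 Separating the directions

Let $F$ be the direction of $u$. Let $M_F$ be the field of all $z\in M$ with $\nabla z\wedge\nabla u=0$. It carries the derivation defined by $\nabla z=z'\nabla u$. Put
$$W_F=W\cap\Omega_{M_F/\mathbb C}=\operatorname{span}_{M_F}\{dz-z'du:z\in M_F\}.$$
Then $MW_F\cong M\otimes_{M_F}W_F$. Let $\Lambda_F\subseteq W_F$ be the $M_F$-span of those $\omega_{g,y}$ for which all entries of $y$ lie in $M_F$.

The Lie derivative $L_\xi$ preserves $W$ and equals $\iota_\xi d$ there. A form in $W$ is *horizontal* if every $L_\xi$ annihilates it. Let $H$ be the complex vector space of horizontal forms, and let $H_F=H\cap W_F$.

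Call a sequence $\theta_1,\dots,\theta_l\in W$ *triangular* if each $d\theta_i$ is a constant-coefficient combination of wedge products of $\theta_1,\dots,\theta_{i-1}$. Such forms are horizontal. Let $N\subseteq H$ be the union of the complex spans of triangular sequences, and define $N_F$ likewise from sequences in $W_F$. Both are vector spaces, since sequences can be concatenated.

We use five facts.

**(F1)** *For $\omega\in W_F$ we have $L_\xi\omega=(\xi u)\,\omega'$, where $\omega'\in W_F$ does not depend on $\xi$.* This follows from the Leibniz rule and the identity $L_\xi(dz-z'du)=(\xi u)(dz'-z''du)$.

**(F2)** *If $E\neq F$, then $MW_F\cap MW_E=0$.* Choose $\xi$ that annihilates $M_E$ and has $\xi u=1$. Elements of $M_F$ that are linearly independent over $\mathbb C$ have a nonzero Wronskian with respect to $\xi$, so they are linearly independent over $M_E$. The two fields are thus linearly disjoint over $\mathbb C$. Their transcendence bases are then jointly algebraically independent, which gives the claim.

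**(F3)** *Horizontal forms that are independent over $\mathbb C$ are independent over $M$.* Otherwise take a shortest relation, normalize one coefficient to $1$, and apply the $L_{\partial_i}$. All coefficients must be constant.

**(F4)** *A finite-dimensional $M_F$-subspace of $W_F$ that is stable under $\omega\mapsto\omega'$ has, after shrinking, a basis in $H_F$.* This is the existence of a fundamental matrix for a linear differential system in $u$ near a regular point.

For the last fact, suppose $\theta\in H$ and $d\theta\in\bigwedge^2_{\mathbb C}H$. Write $\kappa\theta$ for $d\theta$ viewed as a skew tensor in $H\otimes_{\mathbb C}H$, which is unambiguous by (F3). Where it is defined, $\kappa^e\theta\in H^{\otimes(e+1)}$ denotes the result of applying $\kappa$ to the last factor $e$ times.

**(F5)** *If $\theta\in N$, then $\kappa^e\theta=0$ for large $e$. If $\theta\in H_F$ and $e$ is given, then after shrinking $\kappa^e\theta$ is defined and lies in $H_F^{\otimes(e+1)}$. If it vanishes, then $\theta\in N_F$.*

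The first claim holds because $\kappa$ lowers the index in a triangular sequence.

For the second, $\iota_\xi d\theta=0$ gives $d\theta\in\bigwedge^2_{M_F}W_F$. Write $d\theta=\sum\beta_i\wedge\gamma_i$, where the $\beta_i,\gamma_i$ form a basis of a subspace $V$. From $L_\xi d\theta=0$ we get $\sum(\beta_i'\wedge\gamma_i+\beta_i\wedge\gamma_i')=0$. Projecting to $(W_F/V)\otimes V$ shows that $V$ is stable. In a horizontal basis given by (F4), the coefficients of $d\theta$ have zero derivative. So $\kappa\theta\in H_F\otimes H_F$, and we iterate.

For the third, let $V_i\subseteq H_F$ be the smallest subspace with $\kappa^i\theta\in H^{\otimes i}\otimes V_i$. Then $\kappa V_i\subseteq H\otimes V_{i+1}$, and skewness gives $dV_i\subseteq\bigwedge^2V_{i+1}$. Since $V_e=0$, bases of $V_{e-1},\dots,V_0=\mathbb C\theta$, in that order, form a triangular sequence.

**Lemma 2 (Chen functions and triangular sequences).**

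*(i) After shrinking, a given element of $\Lambda$ lies in $MN+\sum_FM\Lambda_F$. For the basic library it lies in $MN$.*

*(ii) After shrinking, a given element of $N_F$ lies in $\Lambda_F$.*

*Proof.* (i) For a composition,
$$\omega_{g\circ h,y}=\omega_{g,h(y)}+\sum_i(\partial_ig)(h(y))\,\omega_{h_i,y}.$$
If $h$ solves a nonsingular system $P(y,h(y))=0$, then $\omega_{h,y}=-(\partial_hP)^{-1}\omega_{P,(y,h(y))}$. It therefore suffices to treat the generators of the library.

Polynomials give the zero form. So do holomorphic algebraic germs, because each is a coordinate of the solution of a nonsingular polynomial system (the Artin–Mazur theorem; see Alonso et al., 1992). A function of one variable gives zero at a constant argument, and an element of $\Lambda_F$ at an argument of direction $F$.

For $Y$ as in (1), put $Z=Y(y)$ and $\alpha=\sum\alpha_j(y)\,dy_j$. Equality of mixed partial derivatives in (1), together with the chain rule just shown for algebraic germs, gives $d\alpha+\alpha\wedge\alpha=0$. Put $\beta=dZ\,Z^{-1}$ and $\gamma=Z\alpha Z^{-1}$. Then
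$$d\beta=\beta\wedge\beta,\qquad d\gamma=\beta\wedge\gamma+\gamma\wedge\beta-\gamma\wedge\gamma.$$
Hence $\Theta=\beta-\gamma=\omega_{Y,y}Z^{-1}$ satisfies $d\Theta=\Theta\wedge\Theta$. It is strictly upper triangular, with entries in $W$. Ordered by distance from the diagonal, these entries form a triangular sequence. So the entries of $\omega_{Y,y}=\Theta Z$ lie in $MN$.

(ii) Let $\theta_1,\dots,\theta_l\in W_F$ be triangular. We may assume they are independent over $\mathbb C$, and so over $M$. Write $d\theta_i=-\frac12\sum c^i_{jk}\theta_j\wedge\theta_k$ with $c^i_{jk}$ skew in $j,k$. Since $d^2=0$, these are the structure constants of a Lie algebra, which is nilpotent by triangularity. Every finite-dimensional nilpotent complex Lie algebra embeds in the strictly upper triangular matrices (Birkhoff, 1937). If $X_i$ are the images of the basis, then $\alpha=\sum\theta_iX_i$ satisfies $d\alpha+\alpha\wedge\alpha=0$.

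The form $\alpha$ is defined over a finitely generated subfield of $M_F$. Choose a transcendence basis $y$ of that field and a primitive element over $\mathbb C(y)$, and shrink to avoid poles and the discriminant. The branch of the primitive element identifies the field with a field of algebraic germs at $y(x_0)$. So $\alpha=\sum\alpha_j(y)\,dy_j$, with holomorphic algebraic $\alpha_j$ that satisfy the integrability conditions of (1) identically. By Frobenius' theorem, (1) has a solution with $Y(y(x_0))=I$, and its entries are Chen functions.

The entries of $\alpha$ lie in $W$, so $Y(y(x))$ has zero gradient and equals $I$. Therefore $\omega_{Y,y}=-\alpha$. The $X_i$ are independent, so every $\theta_i$ lies in $\Lambda_F$. □

The next lemma says that the library accounts for every relation between different directions.

**Lemma 3 (Directions are independent).** *Let $\tau_F\in MW_F$ for finitely many distinct directions $F$, and suppose $\sum_F\tau_F\in\Lambda$. Then after shrinking, $\tau_F\in M\Lambda_F$ for every $F$.*

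*Proof.* By Lemma 2(i) we may subtract elements of the spaces $M\Lambda_F$, adding directions if needed, and assume $\sum\tau_F\in MN$. Then $\tau_F$ lies in
$$R_F=MW_F\cap\Big(MN+\sum_{E\ne F}MW_E\Big),$$
an $M$-subspace stable under every $L_\xi$. By Lemma 2(ii), it suffices to show that any element of $R_F$ lies in $MN_F$ after shrinking.

*Step 1: $R_F$ is spanned by $R_F\cap W_F$.* Fix an $M_F$-basis of $W_F$. The space $R_F$ is spanned by its nonzero vectors of minimal support in this basis, which we normalize to have one coordinate equal to $1$. If $\xi u=0$, then by (F1) $L_\xi$ simply differentiates coordinates. It reduces the support of such a vector, and so annihilates it. The coordinates are thus killed by every $\xi$ with $\xi u=0$, which means that they lie in $M_F$.

*Step 2: any element of $R_F$ lies, after shrinking, in the $M$-span of $R_F\cap H_F$.* By Step 1, consider $\omega\in R_F\cap W_F$. Write it as a finite sum of terms $c\eta$, with $c\in M\setminus\{0\}$ and with $\eta$ in $N$ or in some $W_E$, $E\ne F$.

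Fix one such $E$, and choose $\xi$ that annihilates $M_E$ and has $\xi u=1$. For a term $c\eta$ of direction $E$, apply $L_\xi-\xi c/c$ to both sides. This removes that term and only rescales the other terms of direction $E$. It preserves $MN$ and every $MW_{E'}$. Finitely many such steps remove direction $E$, and later steps do not bring it back. Remove all directions in turn. Then remove the terms with $\eta\in N$ in the same way, using any $\xi$ with $\xi u=1$.

Each step raises the order of the left side by one and keeps its leading coefficient equal to $1$. We end with
$$\omega^{(e)}+c_{e-1}\omega^{(e-1)}+\dots+c_0\omega=0,\qquad c_i\in M.$$
These derivatives lie in $W_F$, so they are also dependent over $M_F$. They therefore span a finite-dimensional stable subspace of $R_F\cap W_F$, and (F4) applies.

*Step 3: any $\theta\in R_F\cap H_F$ lies in $N_F$ after shrinking.* Write $\theta$ as an element of $MN$ plus terms $\sigma_i\in MW_{E_i}$, for distinct directions $E_1,\dots,E_l\neq F$. Each $\sigma_i$ lies in $R_{E_i}$, so by Step 2 we may assume that it lies in $MH_{E_i}$. By (F3),
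$$\theta=\nu+\theta_1+\dots+\theta_l,\qquad \nu\in N,\quad\theta_i\in H_{E_i}.$$
Choose $e\ge l$ with $\kappa^e\nu=0$. After shrinking, (F5) gives $\kappa^e\theta=\sum_i\kappa^e\theta_i$, with $\kappa^e\theta_i\in H_{E_i}^{\otimes(e+1)}$.

For each $i\le l$, project the $i$th tensor factor from $H$ to $H/H_{E_i}$. The resulting map kills every term on the right. By (F2) it is injective on $H_F^{\otimes(e+1)}$. Hence $\kappa^e\theta=0$, and $\theta\in N_F$ by (F5). □

### A.4 Removing a call

**Lemma 4 (Elimination).** *If a block fails (R1) or (R2), then after shrinking one of its calls can be removed without changing any operator outside the block.*

*Proof.* Write $u=u_F$, $w=z_F$ and $k=k_F$. A nonconstant holomorphic function is an open map, so $u$ alone is free. If (R1) fails, Lemma 1(i) expresses some $w_j$, on a subdomain, as a library function of $u$ and the other entries of $w$. Substitute this expression for the call.

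Suppose that (R1) holds and (R2) fails. Shrink so that the relation in (R2) holds on $U$ and, after renumbering the variables, $\partial_1u$ has no zero. Replace the outputs of the block by independent variables $s\in\mathbb C^k$ and recompute all later steps. This gives a holomorphic map $R(x,s)$ on a connected neighborhood $B$ of a point $(x_0,w(x_0))$. Shrink so that $B$ contains the graph of $w$. Write $\bar Q(x)=Q(x,w(x))$. Then $\bar R=f$ and $\overline{\partial_{s_j}R}=A_j$.

Let $\mathcal Q$ be the algebra of functions on $B$ generated by $x$, $s$, $1/\partial_1u$, and the derivatives of all orders $\geq 0$ of the library functions in the description and of the operators outside the block. Each derivative is evaluated where the modified computation evaluates the function itself. This algebra contains the components of $R$ and is closed under differentiation. We claim that
$$Q\in\mathcal Q\ \text{ and }\ \bar Q=0\quad\Longrightarrow\quad Q=0. \tag{4}$$
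To see this, note that
$$\Delta\bar Q\equiv\sum_{j=1}^k\overline{\partial_{s_j}Q}\;\omega_j\qquad\Big(\mathrm{mod}\ \Lambda+\sum_{E\ne F}MW_E\Big).$$
Indeed, modulo this space, $\Delta$ obeys the chain rule for library functions and for any function of one variable whose argument has a direction other than $F$. Also $\Delta u\equiv0$, because $u$ is computed before the block, and so $\Delta w_j\equiv\omega_j$. The congruence follows by induction along the computation.

If $\bar Q=0$, Lemma 3 and (R1) now give $\overline{\partial_{s_j}Q}=0$ on a subdomain, and hence on $U$. Repeating the argument, all $s$-derivatives of $Q$ vanish on the graph. This proves (4).

Use $(u,x_2,\dots,x_n)$ as local coordinates. The last $n-1$ coordinate fields are $\xi_i=\partial_i-(\partial_iu/\partial_1u)\partial_1$. They preserve $\mathcal Q$ and annihilate $w$. Consider the matrix with $k$ columns whose rows are $\nabla_s\,\xi^\mu R_l$, over all laws $l$ and multi-indices $\mu$. On the graph its columns are $(\xi^\mu A_j)_\mu$. These are dependent, since the relation $\sum h_j(u)A_j=0$ survives differentiation by the $\xi_i$.

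By (4), the matrix has maximal rank $\rho<k$ on $B$, and it attains this rank at a point of the graph. Move $x_0$ to that point. The rank is constant nearby. So on the slice where $x_2,\dots,x_n$ keep their values at $x_0$, the kernel contains a nonvanishing holomorphic vector $X(u,s)$. Every Taylor coefficient of $\sum_jX_j(u,s)\,\partial_{s_j}R$ in $x_2,\dots,x_n$ then vanishes. Hence $R$ is constant along the flow of $X$ in the variables $s$.

Renumber and rescale so that $X_k=1$. Flowing to the hyperplane $s_k=c$, where $c=w_k(x_0)$, gives a holomorphic map $\sigma(u,s)\in\mathbb C^{k-1}$ with
$$R(x,s)=R\big(x,\sigma(u,s),c\big).$$
Replace $\Phi_F(t)$ by the $k-1$ operators $\sigma(t,\Phi_F(t))$ and the constant $c$. The laws are unchanged. Any later call whose argument has become constant is replaced by its value. □

### A.5 Excluding every rival

*Proof of Theorems 1 and 2.* By Lemma 4, a shortest description in block form is reduced. We now assume only that $\mathcal D$ is reduced, and prove (a) on some subdomain.

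Subtract equation (3) for the two descriptions and group the terms by direction. After shrinking, Lemma 3 gives, for each $F$,
$$\sum_{j\in F}A_j\otimes\omega_j=\sum_{l\in F}\tilde A_l\otimes\tilde\omega_l\qquad\text{in }M^m\otimes_{M_F}(W_F/\Lambda_F), \tag{5}$$
where the sums run over the calls in that direction. By (R2), the $A_j$ are independent over $M_F$. Applying $M_F$-linear functionals dual to them gives
$$\omega_j\in\sum_{l\in F}M_F\,\tilde\omega_l+\Lambda_F. \tag{6}$$
By (R1), the $\omega_j$ are independent modulo $\Lambda$. Hence every direction of $\mathcal D$ occurs in $\tilde{\mathcal D}$, and $k_F\le\tilde k_F$. This applies to rivals on every subdomain, so a reduced description is shortest. Theorem 2 follows.

Write $u=u_F$ and $\tilde u=\tilde u_F$, with primes denoting derivatives in $u$. The form
$$d\tilde u-\tilde u'du=\Delta\tilde u-\tilde u'\Delta u$$
lies in $W_F$. Both arguments are computed before any call in direction $F$, so it also lies in $\Lambda+\sum_{E\neq F}MW_E$. By Lemma 3 it lies in $\Lambda$ after shrinking. Lemma 1(iii) gives $\tilde u=p_F(u)$, and we shrink so that $p_F'\ne0$.

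Now (6) shows that $dz_j\in M\,du+\sum_lM\,d\tilde z_l+\Lambda$. Lemma 1(iii) gives $z_F=q_F(u,\tilde z_F)$. Modulo $\Lambda$, the matrix $\partial_sq_F$ carries the forms $d\tilde z_l-\tilde z_l'\,du$ to the independent forms $\omega_j$. So it has rank $k_F$ over $M$, and at every point after shrinking. This proves (a).

If $\tilde{\mathcal D}$ is also shortest, the total numbers of calls agree, so the directions and block sizes agree. We claim that $(x,\tilde z)$ is free. Suppose $\sum c_i\,dx_i+\sum e_l\,d\tilde z_l\in\Lambda$ on a subdomain. Since $\Lambda\subseteq W$, this form equals $\sum e_l\,\Delta\tilde z_l$. Modulo $\Lambda$, the $\Delta\tilde z_l$ are obtained from the $\tilde\omega_l$ by a triangular matrix with unit diagonal. By Lemma 3 and (R1), the $\tilde\omega_l$ of all blocks together are independent modulo $\Lambda$. So all $e_l$ vanish, and then all $c_i$ vanish. Lemma 1(ii) proves the claim. The identities in (b) are library relations that hold along $(x,\tilde z)$, so they hold identically.

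The hypotheses pass to every subdomain. The open set of points near which (a) and (b) hold is therefore dense.

For (c), compute $\tilde u_F=p_F(u_F)$, define $\tilde\Phi_F$ by inverting (2), and recover $z_F$ as $q_F(u_F,\tilde z_F)$. The number of calls is unchanged. □

### A.6 The cost of several laws

**Corollary 3 (Rank formula).** *Suppose $f_1,\dots,f_m$ have a description. After shrinking, there are finite-dimensional subspaces $V_{F,l}\subseteq W_F/\Lambda_F$, all but finitely many zero, such that the least number of calls for the laws indexed by $S$ is*
$$c(S)=\sum_F\dim_{M_F}\sum_{l\in S}V_{F,l}.$$
*In particular, $c(S\cup T)+c(S\cap T)\le c(S)+c(T)$.*

*Proof.* Shrink so that every subset $S$ has a shortest description in block form. Shrink further so that, for each $l\in S$, equation (5) holds between the two descriptions of $f_l$ supplied by $S$ and by $\{l\}$. Let $V_F(S)$ be the span of the classes of the $\omega_j$ in block $F$ of the description of $S$. By (R1), its dimension is the size of that block.

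Applying to (5) the dual functionals from (R2) for $\{l\}$ gives $V_F(\{l\})\subseteq V_F(S)$. Stacking the equations over $l\in S$ and applying the functionals for $S$ gives $V_F(S)\subseteq\sum_{l\in S}V_F(\{l\})$. Take $V_{F,l}=V_F(\{l\})$. The inequality follows from the dimension formula for sums of subspaces. □

### A.7 How to verify that a function is outside the library

**Proposition 4 (Membership in the basic library).** *Let $\varphi\neq0$ be holomorphic on a domain in $\mathbb C$.*

*(i) If $\varphi$ is a basic library function on some open set, it satisfies an algebraic differential equation.*

*(ii) Suppose $\varphi$ satisfies a homogeneous linear differential equation over $\mathbb C(t)$. Let $\mathfrak g$ be the Lie algebra of the Galois group $G$ of its equation of least order. If $\mathfrak g$ is nilpotent, $\varphi$ is a basic library function on a dense open set. Otherwise it is one on no open set.*

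*Proof.* Take $n=1$ with variable $t$, so that there is one direction and $W_F=W$. Put $\omega=\Delta\varphi$, so that $\omega^{(i)}=\Delta\varphi^{(i)}$. By Lemmas 1(iii) and 2, $\varphi$ is a library function on some subdomain exactly when $\omega\in MN$ on some subdomain. In that case the $\omega^{(i)}$ span a finite-dimensional space, so the $\varphi^{(i)}$ are algebraically dependent over $\mathbb C(t)$. This proves (i).

For (ii), work on any disc of regular points. Let $Y'=CY$ be the companion system, with a fundamental matrix whose first column is $Ye_1=(\varphi,\varphi',\dots)^{\mathsf T}$. We use two standard facts (van der Put & Singer, 2003, Chapters 1–2).

- As $X$ runs over a basis of $\mathfrak g$, the rules $Y\mapsto YX$ define a basis of the derivations of $\mathbb C(t,Y)$ over $\mathbb C(t)$.
- The $G$-stable spaces of solutions correspond to right factors of the equation. By minimality, $e_1$ lies in no proper $G$-stable subspace.

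By the first fact, $\Theta=Y^{-1}\Delta Y=\sum\theta_iX_i$, where the $X_i$ are a basis of $\mathfrak g$ and the $\theta_i\in W$ are independent. A computation like that in Lemma 2 gives $d\Theta=-\Theta\wedge\Theta$. So the $\theta_i$ are horizontal, their complex span is identified with $\mathfrak g^*$, and $\kappa$ is the transpose of the bracket up to sign.

If $\mathfrak g$ is nilpotent, a basis adapted to its lower central series makes the $\theta_i$ triangular. Then $\omega$, which is an entry of $Y\Theta$, lies in $MN$.

Conversely, let $\omega\in MN$. The entries of $\Theta e_1=Y^{-1}(\omega,\omega',\dots)^{\mathsf T}$ lie in $MN$, and so in $N$ by (F3). By (F5), some $\kappa^e$ kills them all. This says that the ideal spanned by brackets of length $e+1$ in $\mathfrak g$ annihilates $e_1$. The common kernel of this ideal is $G$-stable, so it is the whole space. The ideal is therefore zero, and $\mathfrak g$ is nilpotent. □

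For $J_0$ the group is $\mathrm{SL}_2$ (Kolchin, 1968), whose Lie algebra is not nilpotent.

Dawson's integral $D$ satisfies $D'+2tD=1$, and the solutions of the differentiated equation are spanned by $D$ and $e^{-t^2}$. The Galois group acts by $e^{-t^2}\mapsto ae^{-t^2}$ and $D\mapsto D+be^{-t^2}$. Every $a\ne0$ occurs, since $e^{-t^2}$ is transcendental over $\mathbb C(t)$. If $a=1$ forced $b=0$, the group would be a torus and would fix some $D+ce^{-t^2}$. That function would be a rational solution of $y'+2ty=1$, which is impossible by comparing pole orders and degrees. So the group is the full affine group, the second-order equation is minimal, and its Lie algebra is not nilpotent. The error function is related to $D$ by an invertible elementary change, so it lies outside the basic library too.

**Corollary 5 (Identification of a given formula).** *Suppose the calls of a description have pairwise distinct directions, no sensitivity vanishes identically, and no operator is a library function on an open set. Then the description is shortest. Every exact rival makes a call in each of its directions. In each direction where the rival makes only one call, the two operators are related, near each point of a dense open set, by an invertible change (2).*

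*Proof.* Each block has one call. Test (R2) holds because its sensitivity is nonzero. If (R1) failed, Lemma 1(i) would make its operator a library function on an open set. The description is therefore reduced, and Theorems 2 and 1(a) apply. □
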